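# Recurrent Scans for Hasse Diagrams: A Local Dilworth Theorem for Merged Attention Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of attention tasks can be trained in one forward pass by merging the equivalent nodes of their Hasse diagrams. Softmax attention respects this merging automatically. A recurrent layer must scan chains, and different tasks may require different chains through a shared node. This paper asks whether the savings of merging survive. We prove that they do, up to a factor depending only on the width w of the tasks. Each node can choose a bounded number of recurrent states from its ancestors alone, so that every task of width w is covered by w scans. The bound is independent of the length and the number of the tasks. At width two, two states per node are necessary and sufficient. In general, at least $2^{w-1}$ are necessary, and the scans must be allowed to overlap. Merged masks of such tasks therefore have descriptions of $O_w(1)$ integers per node. We also show that if the merge of m tasks must be partitioned into chains, the optimal worst-case number of chains met by a task is $\Theta(w(1+\log m))$.

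## 1 Introduction

An attention mask determines which positions can influence each other, and hence which computations can be shared between training tasks.

Li and Guo [1] represent a task by a partial order and merge nodes that have identical ancestries. Their Butterfly Attention merges n leave-one-out tasks, with $n^2$ positions in total, into $3n-2$ positions. They note that their framework does not directly apply to recurrent layers such as Gated DeltaNet [2]. One way to run a state space model on a directed acyclic graph is to sum over the parents of each node, as in Chimera [3]. This changes the update, and an ancestor then contributes once for every path.

An unchanged sequential update runs along chains. By Dilworth's theorem [4], a single task of width w splits into w chains. Keeping such decompositions consistent is harder. Felsner [5] proved that $\binom{w+1}{2}$ chains are necessary and sufficient when maximal elements arrive on-line and the algorithm sees the whole past. Event structures also join many orders along common ancestries, and Chepoi [6] refuted the conjectured analogue of Dilworth's theorem for them, the nice labelling conjecture.

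These results leave a question open: **if each task needs only a few scans, can their merge be scanned with a bounded number of updates per node?** One disagreement between two chain decompositions changes all later states on the affected chains. Decomposing the tasks separately can therefore destroy the sharing. The merged order, on the other hand, can have arbitrarily large width.

We answer the question affirmatively, with exactly Dilworth's number of scans (Theorem 2.12). Each node keeps a bounded list of alternative states, chosen without knowing which tasks will use it. We build the chains one after another, and each state records the least help it needs from the other chains. To count these records, we adapt the frontier-antichain argument of Cáceres et al. [7].

We then give two constructions with fewer states. The first is optimal at width two, the width of the Butterfly tasks. The second uses one state per node and extends the logarithmic bound of heavy-path decomposition [8] from width one to every width. Four task families supply the lower bounds.

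## 2 Characterization

This section formalizes recurrent layers on a merged task and shows that width determines when their cost per node is bounded.

All posets are finite. Write $D(X)$ for the down-set generated by X, and $D(u)=D(\{u\})$. The *width* of a poset is the largest size of an antichain. Dilworth's theorem states that it equals the least number of chains partitioning the poset. Chains in an indexed partition may be empty.

### 2.1 Merged Tasks and Scan Systems

**Definition 2.1 (Merged Task).** A *task* is a poset whose nodes carry distinct inputs, such as tokens or blocks with positional encodings. The relation $v\le u$ means that u can query v. Following [1], nodes $u,u'$ are *equivalent* if there is an input-preserving isomorphism $D(u)\to D(u')$. The *merged task* P of a family $T_1,\dots,T_m$ is obtained by identifying equivalent nodes.

Such an isomorphism maps every node to an equivalent node, and distinct nodes of one task are inequivalent. Hence each $T_k$ is a down-set of P. Conversely, every poset covered by m down-sets is a merged task: give its elements distinct inputs.

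We say that P has *local width at most w* if every $D(u)$ has width at most w. This holds whenever all the tasks have width at most w.

**Definition 2.2 (Scan System).** A *scan system* on P is a family Σ of chains that contains ∅ and is closed under deleting the greatest element. Its members are *states*, and a state with greatest element u is a state *at u*. The *load* is the largest number of states at one node.

A *reading* of u is a list of states whose union is $D(u)$. The system has *fan-in at most r* if every node has a reading of length at most r.

The intersection of a state with a down-set is again a state. Given representations $x_u$, an update f and a readout g, a scan system with chosen readings defines the layer

$$
h(\varnothing)=h_0,\qquad h(K)=f\big(h(K\setminus\{\max K\}),\,x_{\max K}\big),\qquad y_u=g\big(x_u,h(K_1),\dots,h(K_r)\big),
$$

where $K_1,\dots,K_r$ is the reading of u. Thus $h(K)$ is the result of an ordinary scan of K, and the scans read by u visit exactly $D(u)$. With load c, the layer evaluates f at most $c|P|$ times. No linearity or commutativity of f is assumed.

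**Definition 2.3 (Local Rule).** A rule for constructing scan systems is *local* if the states at u and the reading of u depend only on $D(u)$ and its inputs.

We fix a total order on the inputs and use it to make all choices lexicographically.

**Lemma 2.4 (Exact Merging).** Consider a network built from position-wise maps, softmax attention over the sets $D(u)$, and scan layers given by a local rule. Its outputs on the merged task equal its outputs on the separate tasks.

*Proof.* Each layer computes its value at u from the ordered set $D(u)$, its inputs and its current representations. Induction on the layer shows that equivalent nodes have equal values, both in their tasks and in P. ∎

Locality also permits generation. Appending a node requires computing only its own states, and no earlier state changes.

### 2.2 Plans and Their Chains

Let P have local width at most w. We construct scan systems $\Sigma_1,\dots,\Sigma_w$ in order. Fix t, and suppose that $\Sigma_i$ has been constructed for $i<t$.

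**Definition 2.5 (Plan).** A *t-plan at u* is a tuple $Z=(Z_1,\dots,Z_w)$ of subsets of $D(u)$ such that:

- $Z_i\in\Sigma_i$ for $i<t$;
- $Z_t=D(u)$;
- $Z_j$ is empty or of the form $D(x)$ for $j>t$.

A *witness* for Z is a partition of $D(u)$ into chains $C_i\subseteq Z_i$, $1\le i\le w$. A plan is *feasible* if it has a witness. For t-plans at u, write $Z'\preceq Z$ if each $Z'_i$ is a down-set of $Z_i$. A *minimal plan* is a ⪯-minimal feasible plan.

A plan describes the help available to the t-th chain. The earlier chains are already fixed, while each later chain is restricted only by the highest point it may reach.

Let $C_1,\dots,C_w$ be a chain partition of a down-set I, with $C_i\subseteq S_i\in\Sigma_i$ for $i<t$. For $v\in C_t$, put $E_i=D(C_i\cap D(v))$. The *induced plan* at v is

$$
(S_1\cap E_1,\ \dots,\ S_{t-1}\cap E_{t-1},\ E_t,\ \dots,\ E_w).
$$

It is a t-plan at v, and the chains $C_i\cap D(v)$ form a witness for it.

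**Lemma 2.6 (Splicing).** In this situation, let $C'$ be a witness for any plan ⪯ the induced plan. Then

$$
C''_i=C'_i\cup\big(C_i\setminus D(v)\big)
$$

is a chain partition of I. Moreover, $C''_i\subseteq D(C_i)$ for every i, and $C''_i\subseteq S_i$ for $i<t$.

*Proof.* The sets partition I. Since $C_i$ is a chain and $D(v)$ is a down-set, every element of $C_i\setminus D(v)$ lies above all of $C_i\cap D(v)$. It therefore lies above all of $C'_i\subseteq E_i$, so $C''_i$ is a chain. The inclusions follow from $E_i\subseteq D(C_i)$ and, for $i<t$, from $C'_i\subseteq S_i$. ∎

**Definition 2.7 (Chain of a Plan).** For each minimal t-plan Z at u, define a chain $K(u,Z)$ by induction on $|D(u)|$. Choose a witness C.

- If $C_t\subseteq\{u\}$, set $K(u,Z)=\{u\}$.
- Otherwise let $v=\max(C_t\setminus\{u\})$. Form the induced plan at v, using $S_i=Z_i$, and choose a minimal plan $Z'$ below it. Set $K(u,Z)=\{u\}\cup K(v,Z')$.

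Let $\Sigma_t$ consist of ∅ and all these chains.

By construction, $\Sigma_t$ is a scan system. All choices for a state at u take place inside $D(u)$.

**Lemma 2.8 (Covering).**

1. Every minimal t-plan Z at u has a witness whose t-th chain is contained in $K(u,Z)$.
2. Every down-set I of width $k\le w$ is a union of k states from $\Sigma_1\cup\dots\cup\Sigma_w$.

*Proof.* (1) Use induction on $|D(u)|$. The first case of Definition 2.7 is immediate. In the second case, $Z'$ has a witness $C'$ with $C'_t\subseteq K(v,Z')$. Splice it into C.

For $i<t$ we obtain $C''_i\subseteq Z_i$. For $j\ge t$ we obtain $C''_j\subseteq D(C_j)\subseteq Z_j$, because $Z_j$ is a down-set. Finally, $C_t\setminus D(v)\subseteq\{u\}$, so $C''_t\subseteq K(u,Z)$.

(2) Start with a chain partition $C_1,\dots,C_w$ of I having k nonempty chains. For $t=1,\dots,w$ we modify it and choose $S_t\in\Sigma_t$, so that $C_i\subseteq S_i\subseteq I$ for all $i\le t$.

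If $C_t$ is empty, take $S_t=\varnothing$. Otherwise let $v=\max C_t$, choose a minimal plan $Z'$ below the induced plan at v, and take $S_t=K(v,Z')$. Splice in the witness given by (1). The new t-th chain lies in $S_t$, and Lemma 2.6 preserves the earlier inclusions. It also keeps empty chains empty.

At the end, the sets $S_i$ cover I and at most k of them are nonempty. ∎

### 2.3 The Number of Minimal Plans

It remains to bound the load. The following observation appears in the proof of [7, Lemma 3].

**Lemma 2.9 (Join).** Fix a chain partition, and let $Y,Y'$ be antichains meeting exactly the same chains. Taking the larger of their elements on each of these chains gives an antichain $Y\vee Y'$.

*Proof.* Suppose $p<q$ in $Y\vee Y'$, and by symmetry let $q\in Y$. The element of Y on the chain of p is at most p. It is therefore below q, a contradiction. ∎

An *obstruction* to a t-plan Z at u is an antichain $Y\subseteq D(u)\setminus\bigcup_{i<t}Z_i$ such that

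$$
\big|\{j\ge t: Z_j\cap Y\ne\varnothing\}\big|<|Y|.
$$

**Lemma 2.10 (Obstruction).** Every infeasible plan has an obstruction.

*Proof.* Suppose Z has none, and let $Q=D(u)\setminus\bigcup_{i<t}Z_i$. Add pairwise incomparable elements $\xi_t,\dots,\xi_w$ to Q, placing $\xi_j$ above exactly $Q\cap Z_j$.

An antichain whose part in Q is Y can contain $\xi_j$ only if $Z_j\cap Y=\varnothing$. It therefore has at most $w-t+1$ elements. Dilworth's theorem gives a partition into $w-t+1$ chains, each containing one $\xi_j$. Removing the added elements partitions Q into chains $C_j\subseteq Z_j$ for $j\ge t$.

Assign each element of $D(u)\setminus Q$ to an index $i<t$ whose chain $Z_i$ contains it. This gives a witness. ∎

**Lemma 2.11 (Counting).** If each of $\Sigma_1,\dots,\Sigma_{t-1}$ has load at most $b\ge1$, then each node u has at most $(1+wb)^{(w-1)2^w}$ minimal t-plans.

*Proof.* For every infeasible plan Z at u, fix an obstruction $Y(Z)$ maximizing $\sum_{y\in Y}|D(y)|$. A *successor* of Z is a plan in which every coordinate other than t is either unchanged or has its greatest element in $Y(Z)$. Since $|Y(Z)|\le w$, there are at most $(1+wb)^{w-1}$ successors. Feasible plans have no successors.

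Let $Z^0$ be the plan whose coordinates other than t are empty. It suffices to show that every minimal plan $Z^*$ can be reached from $Z^0$ in at most $2^w$ successor steps.

Fix a witness C for $Z^*$. While $Z^k$ is infeasible, put $Y_k=Y(Z^k)$. For each $i\ne t$ with $Y_k\cap C_i=\{y\}$, set

$$
Z^{k+1}_i=Z^k_i\cup\big(Z^*_i\cap D(y)\big),
$$

and leave the other coordinates unchanged. The sets $Z^*_i\cap D(x)$ with $x\in C_i$ are nested, so for $i\ne t$ each $Z_i^k$ is empty or one of these sets. Hence $Z^{k+1}$ is a successor of $Z^k$, and $Z^{k+1}\preceq Z^*$.

Let $J_k=\{i:Y_k\cap C_i\ne\varnothing\}$. We claim that these index sets are distinct.

Suppose $J_k=J_l$ with $k<l$. Both $Y_k$ and $Y_l$ avoid $Z^k_i$ for $i<t$, so their join does too. Every down-set meeting the join also meets $Y_k$. Thus $Y_k\vee Y_l$ is an obstruction to $Z^k$, and the maximal choice of $Y_k$ forces $Y_k\vee Y_l=Y_k$.

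Consequently, on each chain $C_i$ with $i\in J_l$, the element of $Y_l$ is at most the element of $Y_k$. It therefore belongs to $Z^{k+1}_i\subseteq Z^l_i$. This also holds for $i=t$, since $Z^l_t=D(u)$.

As $Y_l$ is an obstruction to $Z^l$, the set $J_l$ can contain no index below t. But then $Z^l_j$ meets $Y_l$ for $|J_l|=|Y_l|$ indices $j\ge t$, a contradiction.

The process therefore reaches a feasible plan within $2^w$ steps. This plan is ⪯ $Z^*$, so it equals $Z^*$. ∎

**Theorem 2.12 (Local Dilworth Theorem).** For every w there is a local rule with the following properties on every merged task of local width at most w:

1. The load is at most $(w+1)^{(w2^w)^w}$.
2. Every down-set of width $k\le w$ is a union of k states. In particular, the fan-in is at most w.

*Proof.* Take $\Sigma=\Sigma_1\cup\dots\cup\Sigma_w$. Lemma 2.8 gives (2), and we choose the lexicographically first reading of length at most w at each node. The rule is then local.

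Put $b_0=1$ and $b_t=(1+wb_{t-1})^{(w-1)2^w}$. This sequence is nondecreasing, so Lemma 2.11 shows inductively that $\Sigma_t$ has load at most $b_t$. The numbers $d_t=1+wb_t$ satisfy $d_0=w+1$ and

$$
d_t\le(w+1)b_t\le d_{t-1}^{\,w2^w}.
$$

The load of Σ is at most $wb_w\le d_w$, which proves (1). ∎

Conversely, fan-in at most r forces local width at most r. Thus **a class of merged tasks admits bounded load and fan-in if and only if its local width is bounded.**

The theorem also applies to softmax masks, which FlexAttention [9] specifies by a predicate on a query and a key. The usual chain encoding of reachability [10] uses one integer for each chain of a decomposition of P, and P may have width $wm$. We can remove this dependence on m.

**Corollary 2.13 (Mask Labels).** In an N-element poset of local width at most w, each element can be labelled by $O_w(1)$ integers, using $O_w(\log N)$ bits, so that $v\le u$ is decided by comparing integers from the two labels.

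*Proof.* The states form a tree rooted at ∅, with $O_w(N)$ vertices. In a depth-first numbering, each subtree is an interval, as in [11]. Label u by the intervals of its states and the numbers of the states in its reading. Then $v\le u$ exactly when a state at v is an initial segment of a state read by u. This holds exactly when a number of u lies in an interval of v. ∎

## 3 Construction

Theorem 2.12 has optimal fan-in but a large load. This section reduces the load by allowing more states to be read.

### 3.1 Anchored Scans

The first construction cuts a poset at maximum antichains, an idea used in Perles's proof of Dilworth's theorem [12].

Work in a poset of width at most w. If $D(u)$ has width w, let $B(u)$ be the join of all its w-element antichains with respect to a partition into w chains. It is the unique such antichain for which all the others lie in $D(B(u))$.

For a w-element antichain B, consider the partitions of $D(B)$ into w chains. The *canonical* one is the partition whose set of consecutive pairs has the lexicographically least indicator vector, under a fixed order on pairs of inputs.

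**Lemma 3.1 (Restriction).** If B and $B'\subseteq D(B)$ are w-element antichains, then the canonical partition of $D(B)$ restricts to that of $D(B')$.

*Proof.* Each chain meets $B'$ once, and its part in $D(B')$ ends at that element. Any partition of $D(B')$ into w chains can replace these parts, changing only pairs inside $D(B')$. The restriction must therefore be lexicographically least. ∎

**Definition 3.2 (Anchored List).** Let Q have greatest element u and width at most w. We define its *w-list*, consisting of $w!$ chains, by induction on w.

The 1-list consists of Q. If Q has width less than w, repeat its $(w-1)$-list w times.

Otherwise let $w\ge2$, and take a chain C of the canonical partition of $D(B(u))$. Set $a_0=u$. While $D(a_i)$ has width w, let $a_{i+1}$ be the element of $B(a_i)\cap C$. This gives anchors $a_0>\dots>a_\ell$ and segments

$$
Q_i=\{x:a_{i+1}<x\le a_i\}\quad(i<\ell),\qquad Q_\ell=D(a_\ell).
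$$

Each segment has width less than w. For $i<\ell$, this is because $Q_i$ is disjoint from $D(B(a_i))$. For every C and every $k\le(w-1)!$, the w-list contains the union of the k-th chains in the $(w-1)$-lists of these segments.

**Theorem 3.3 (Anchored Rule).** On merged tasks of local width at most w, there is a local rule with fan-in at most $w!$ and load $2^{O(w^2\log w)}$. For $w=2$, both the load and the fan-in are at most 2.

*Proof.* Each segment lies entirely above the next, so the listed sets are chains. The segments constructed from C cover C. An element outside $D(B(u))$ is above some element of $B(u)$, so it lies in $Q_0$ for some C. By induction, the w-list covers Q.

Let the reading of v be the w-list of $D(v)$. Let the states at v be all sets $K\cap D(v)$, where $v\in K$ and K is in the w-list of some poset Q having $D(v)$ as a down-set. This is a local rule. We bound its load $c_w$ by induction, starting from $c_1=1$.

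If Q has width less than w, or v lies in the last segment, then the state belongs to the rule for $w-1$. These cases give at most $c_{w-1}$ states in total.

Otherwise $v\in Q_i$ for some $i<\ell$. Put $B=B(a_i)$ and $X=B\cap D(v)$, so that $a_{i+1}\in X$. Fix a partition of $D(v)$ into at most w chains. Let $X^*$ be the join of all antichains of $D(v)$ meeting the same chains as X.

An element of $B\setminus D(v)$ is not below any element of $X^*$. It is not above one either, since it would then be above an element of X. Hence $X^*\cup(B\setminus D(v))$ is a w-element antichain of $D(a_i)$, and so lies in $D(B)$. This forces $X^*=X$.

Thus X is determined by the chains it meets, and there are at most $w2^{w-1}$ possibilities for $a_{i+1}$. There are at most w possibilities for $a_{i+2}$, if it exists. By Lemma 3.1, these two anchors determine all later segments. The state is then determined by k and by a state of the rule for $w-1$ at v in $\{x:a_{i+1}<x\le v\}$. Therefore

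$$
c_w\le\big(1+w2^{w-1}w!\big)\,c_{w-1},
$$

which gives the general bound.

Now let $w=2$ and $v\in Q_i$ with $i<\ell$. Write $B(a_i)=\{a_{i+1},b\}$. Since $v\notin D(B(a_i))$, the node v is neither at most b nor incomparable with b. Hence $v>b$, and $B(v)=B(a_i)$. By Lemma 3.1, the choice of $a_{i+1}\in B(v)$ determines the state. So v has at most two states if $D(v)$ has width two, and one otherwise. ∎

### 3.2 One State per Node

If the whole family is known in advance, we can partition the merged task into chains and use their initial segments as states. The proof below combines Fulkerson's matching formulation of Dilworth's theorem [13] with a standard exponential potential.

**Theorem 3.4 (Common Chain Partition).** If P is a union of down-sets $T_1,\dots,T_m$ of width at most w, then P has a chain partition in which every $T_k$ meets at most

$$
(\sqrt w+1)^2(1+\ln m)
$$

chains.

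*Proof.* Call $X\subseteq P$ *matchable* if there is an injection $p:X\to P$ with $p(x)<x$. The subsets of one side of a bipartite graph that can be covered by a matching form a matroid [14], so the matchable sets do.

A set X is matchable exactly when $P\setminus X$ is the set of least elements of a chain partition. For a down-set I, Dilworth's theorem therefore gives

$$
|I|-\operatorname{rank}(I)=\operatorname{width}(I).\tag{1}
$$

A chain meets $T_k$ exactly when its least element lies in $T_k$. Put $\beta=1+1/\sqrt w$, and choose a chain partition whose set A of least elements minimizes $\Phi=\sum_k\beta^{|A\cap T_k|}$. Define

$$
X=P\setminus A,\qquad \mu_k=\frac{\beta^{|A\cap T_k|}}{\Phi},\qquad \mu(x)=\sum_{k:\,x\in T_k}\mu_k .
$$

For $a\in A$, the set $X\cup\{a\}$ is dependent, since removing a from A would reduce Φ. Let $x\ne a$ belong to its unique circuit. Replacing a by x in A gives another admissible set. If γ is the total weight of the tasks containing both, minimality of Φ gives

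$$
(\beta-1)(\mu(x)-\gamma)\ \ge\ (1-1/\beta)(\mu(a)-\gamma).
$$

Hence $\mu(a)\le\beta\mu(x)$.

For $\sigma>0$, the set $I_\sigma=\{x:\mu(x)>\sigma/\beta\}$ is a down-set. Every $a\in A$ with $\mu(a)>\sigma$ lies in $I_\sigma$ and is spanned by $X\cap I_\sigma$. By (1), there are at most $\operatorname{width}(I_\sigma)$ such elements.

Every antichain Y satisfies $|Y|\le wm$ and $\sum_{y\in Y}\mu(y)=\sum_k\mu_k|Y\cap T_k|\le w$. Thus $\operatorname{width}(I_\sigma)\le\beta w\min(m,1/\sigma)$, and

$$
\sum_k\mu_k|A\cap T_k|=\sum_{a\in A}\mu(a)\le\beta w\int_0^1\min(m,1/\sigma)\,d\sigma=\beta w(1+\ln m).
$$

Finally, $|A\cap T_k|=\log_\beta\Phi+\log_\beta\mu_k$. Average this identity with weights $\mu_k$ and use $-\sum_k\mu_k\ln\mu_k\le\ln m$ to obtain

$$
\max_k|A\cap T_k|\le\log_\beta\Phi\le\beta w(1+\ln m)+\frac{\ln m}{\ln\beta}.
$$

The claim follows from $\ln\beta\ge1/(\sqrt w+1)$. ∎

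This construction depends on the family, so it is not local. However, each $D(u)$ is a disjoint union of its states. For additive linear attention [15], the result is therefore independent of the partition. Exact masked attention takes $O(|P|\,w(1+\log m))$ additions of states.

## 4 Case Studies

This section shows which costs in Sections 2 and 3 are unavoidable. The lower bounds allow the scan system to depend on the entire family.

We count the states needed to cover a whole task. To interpret this number as fan-in, add a prediction node above each task. This does not change its width, and a reading of the new node restricts to a cover of the task.

### 4.1 Token Selection: One State Is Not Enough

**Definition of the task family.** A sample has k blocks, and block j contains $j+1$ tokens. A task keeps two tokens from each block. Each kept token queries itself and all kept tokens in earlier blocks. The family contains every such task, and all have width two. A merged node is a token together with the choices made in earlier blocks.

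**Proposition 4.1.** With load one, some task cannot be written as a union of fewer than $k+1$ states.

*Proof.* We may assume that every node has a state. Call the second-highest element of that state, if there is one, the node's *parent*. An *end* of a down-set is an element that is not the parent of any of its elements. An end can occur in a state inside the down-set only as its greatest element. Distinct ends therefore need distinct states.

We choose a task whose first j blocks have at least $j+1$ ends. The first block has two. Adding a block creates two ends and removes at most two.

Suppose there are exactly j ends before block j. Among its $j+1$ candidate nodes, either one has no end as its parent, or two have the same parent. We can therefore choose a pair that removes at most one end. ∎

Hence load two in Theorem 3.3 is optimal at width two, even if any constant fan-in is allowed.

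### 4.2 Triangle Tasks: Exponentially Many States Are Needed

**Definition of the task family.** Take nodes $(j,i)$ for $1\le i\le j\le w$. For $j<w$, place $(j,i)$ above $(j+1,i)$ and $(j+1,i+1)$, and close transitively. A task consists of this triangle and maximal nodes $z_2,\dots,z_w$, where $z_j$ covers exactly one of $(j,1)$ and $(j,j)$. There are $2^{w-1}$ tasks, all sharing the triangle.

**Proposition 4.2.** These tasks have width w. If each is a union of w states, then there are at least $2^{w-1}$ states at $(1,1)$.

*Proof.* Row j together with $z_{j+1},\dots,z_w$ is a w-element antichain $A_j$. These antichains cover the task.

There is exactly one bijection from $A_{j-1}$ to $A_j$ that sends each element to an equal or smaller one. It fixes $z_{j+1},\dots,z_w$ and sends $z_j$ to the end of row j that it covers. If that end is $(j,1)$, every $(j-1,i)$ must go to $(j,i+1)$. Otherwise every $(j-1,i)$ must go to $(j,i)$.

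Following these bijections gives w chains, so the width is w. Any cover by w chains meets each $A_j$ bijectively and must follow the same bijections. Its chain through the maximal node $(1,1)$ therefore records all $w-1$ choices. ∎

### 4.3 Paired Continuations: Scans Must Overlap

**Definition of the task family.** Let P be the complete binary tree of depth k, with the root as its least element. A task is a union of two root-to-leaf paths. It has width two and represents two continuations of a common prefix.

**Proposition 4.3.** If the load is c and every task is a disjoint union of at most r states, then $k\le(c+1)^r$.

*Proof.* Say that a leaf a *avoids* a node $x<a$ if some union of at most r states inside $D(a)$ contains $\{y:x<y\le a\}$ but not x.

Let the paths to leaves a and b separate at x. In the partition of their task, the states with greatest element in $\{y:x<y\le a\}$ cover that set, and likewise for b. These two groups of states are disjoint, so a or b avoids x. Hence one of the two subtrees above x has the property that all its leaves avoid x. Following such subtrees from the root gives a leaf a that avoids all k nodes below it.

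Fix one such x and the states showing that a avoids it. Starting from the empty set, repeatedly take the highest uncovered $y\in D(a)$. If $y\ne x$, add $K\cap D(y)$ for one of the fixed states K containing y. No state is used twice, so we reach x within r steps.

Each step selects one of at most c states at y. There are at most $(c+1)^r$ such sequences of selections, and the sequence determines x. ∎

### 4.4 Subset Tasks: The Logarithm Is Sharp

**Definition of the task family.** Let w be divisible by every $\binom{m-1}{s-1}$ for $1\le s\le m$. For each nonempty $M\subseteq\{1,\dots,m\}$, take $w/\binom{m-1}{|M|-1}$ nodes of type M. A node of type M is below a node of type $M'$ when $M'\subsetneq M$. Task $T_k$ consists of the nodes whose type contains k.

**Proposition 4.4.** These tasks have width at most w. In every chain partition of P, some task meets at least $w\sum_{s=1}^m1/s$ chains.

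*Proof.* The LYM inequality [16] states that an antichain $\mathcal F$ of subsets of a q-element set satisfies $\sum_{F\in\mathcal F}\binom q{|F|}^{-1}\le1$. Applied to the types with k deleted, it bounds the width of $T_k$ by w.

The nodes with $|M|=s$ form an antichain of size $wm/s$. Hence at least $wm/s$ chains meet s or more tasks. Summing over s bounds the number of incidences between chains and tasks from below. Divide by m. ∎

The leading term $w\ln m$ of Theorem 3.4 is therefore sharp.

For arbitrary w and $m=2^k$, take w disjoint binary trees of depth k, and let each task follow the same root-to-leaf path in every tree. The nodes at depth j show that at least $w2^j$ chains each meet at least a fraction $2^{-j}$ of the tasks. Summing over j, the average task meets at least $w(1+k/2)$ chains. Thus the worst-case order is $\Theta(w(1+\log m))$ for all w and m.

### 4.5 Section Summary

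For m tasks of width at most w, the constructions compare as follows.

| Construction | Load | Fan-in | Local | Disjoint readings |
|---|---|---|---|---|
| Theorem 2.12 | $2^{2^{O(w^2)}}$ | $w$ | yes | no |
| Theorem 3.3 | $2^{O(w^2\log w)}$ | $w!$ | yes | no |
| Theorem 3.3, $w=2$ | $2$ | $2$ | yes | no |
| Theorem 3.4 | $1$ | $O(w(1+\log m))$ | no | yes |

Propositions 4.1 and 4.3 show that bounds depending only on w require both multiple states and overlapping scans. Proposition 4.2 shows that optimal fan-in requires exponential load.

## 5 Conclusion

Task merging extends to arbitrary recurrent updates at bounded cost per node exactly when the local width is bounded. The states can be chosen from each node's ancestors, so merged training, separate execution and generation all agree. For every family of width two, two updates and two reads per node suffice.

These results concern information flow and the number of recurrent updates. They do not address predictive quality or the time needed to compute the scans from a mask. Future work includes:

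1. Determining the optimal load at fan-in w. We have shown that it lies between $2^{w-1}$ and $2^{2^{O(w^2)}}$, and that the lower bound is attained for $w\le2$.
2. Deciding whether a local rule can make both load and fan-in polynomial in w.
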